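# Strong Relaxations Overfit: The Sample Complexity of Semidefinite Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimum of a pairwise clustering objective such as Max-Cut can be estimated from a random subset of the items, and so can the value of its basic semidefinite relaxation. On a regular graph of density $1/D$, a sample of $D\cdot\mathrm{poly}(1/\varepsilon)$ vertices gives accuracy $\varepsilon$. Barak, Hardt, Holenstein and Steurer (2011) asked whether stronger semidefinite relaxations share this property. We show that they do not, and we find the rate that replaces it. Every semidefinite relaxation closed under copying variables can be estimated from $D^{O(1/\varepsilon^2)}$ vertices. This is tight for the basic relaxation with triangle inequalities, or with any fixed number of Sherali–Adams rounds. At every fixed sum-of-squares degree of four or more, $D^{\tilde\Omega(\varepsilon^{-2/3})}$ vertices are necessary. The lower bounds extend to arbitrary estimators with adaptive queries. Thus, these tractable relaxations are exponentially harder to estimate than the NP-hard quantity they approximate.

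## 1 Introduction

Semidefinite relaxations are a standard tool for clustering and for inference in graphical models (Goemans & Williamson, 1995; Wainwright & Jordan, 2008). When the basic relaxation is too loose, it can be tightened with triangle inequalities, local consistency constraints, or higher levels of the sum-of-squares hierarchy (Erdogdu et al., 2017).

These programs are often solved on only part of the population of interest. The data may be a sample, or one may discard items to save computation (Mixon & Xie, 2021; Abdalla & Bandeira, 2022). Since the program has free parameters for every item, its value on the sample is biased upward. For the unrelaxed problem, the bias is known to vanish at a polynomial rate (Goldreich et al., 1998; Alon et al., 2003). Polynomial sample sizes also suffice for the log-partition function (Jain et al., 2018) and for the basic relaxation (Barak et al., 2011).

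For stronger relaxations of Max-Cut, Barak et al. could show only that the uncut fraction is preserved up to a constant factor. They singled out the remaining case as their most interesting open question, and suspected a negative answer (their Section 1.2). Does a small sample preserve the value of a strong semidefinite relaxation to arbitrary accuracy?

We settle this question. Write $1/D$ for the density of interactions and $\varepsilon$ for the target accuracy.

- We prove a subsampling theorem for all semidefinite relaxations at once, with sample size $D^{O(1/\varepsilon^2)}$. The bound available from graph limit theory is exponential in $D$.
- We show that $D^{\Omega(1/\varepsilon^2)}$ items are necessary once triangle inequalities are added to the basic relaxation. The same holds for any fixed number of Sherali–Adams rounds.
- We construct graphs on which triangle inequalities certify a bound that high-degree sum of squares cannot certify on a sample. This rules out sample size $f(\varepsilon)D$ for every function $f$, and gives an exponential lower bound at every fixed degree of four or more.
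- We show that bias correction and adaptive queries cannot remove these obstacles.

## 2 Problem Setup and Background

### 2.1 Sampling model

An instance $G$ consists of a finite set $V$ and symmetric weights $A(u,v)\in[-1,1]$, with $A(u,u)=0$. Positive weights favor different labels and negative weights favor equal labels. Its *density* is $p=\mathbb E|A(u,v)|$, for independent uniform $u,v\in V$. We assume $p\ge1/D$ and put $W=A/p$, so $|W|\le D$.

A labeling $x\in\{\pm1\}^V$ satisfies a fraction $\frac12\mathbb E[|W(u,v)|-W(u,v)x_ux_v]$ of the total weight. Maximizing it is correlation clustering with two clusters, or MAP inference in an Ising model without external field. When $A$ is an adjacency matrix, it is Max-Cut. A $\Delta$-regular graph on $n$ vertices has $p=\Delta/n$.

We observe the weights among independent uniform items $u_1,\dots,u_s$. The graphs in our lower bounds can be taken arbitrarily large, so those bounds also apply to sampling without replacement.

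### 2.2 Semidefinite relaxations

A *relaxation* $\mathcal R$ assigns to each finite set $V$ a compact set $\mathcal R(V)$ of positive semidefinite matrices with unit diagonal, including every $xx^\top$. Following Barak et al. (2011), we require closure under copying variables: if $X\in\mathcal R(V)$ and $\phi:V'\to V$, then $(X_{\phi(u)\phi(v)})\in\mathcal R(V')$.

The population value and its plug-in estimate are

$$
\mathrm{val}_{\mathcal R}(G)=\max_{X\in\mathcal R(V)}\tfrac12\,\mathbb E\big[|W(u,v)|-W(u,v)X_{uv}\big],
$$

$$
\widehat{\mathrm{val}}_{\mathcal R}(G,s)=\max_{X\in\mathcal R([s])}\frac1{2s(s-1)}\sum_{i\ne j}\big[|W(u_i,u_j)|-W(u_i,u_j)X_{ij}\big].
$$

The basic relaxation imposes no further constraints. We consider three ways to strengthen it.

- $\mathrm{Tri}$ imposes, for all triples and all signs $\sigma$, the triangle inequalities
$$1+\sigma_u\sigma_vX_{uv}+\sigma_v\sigma_wX_{vw}+\sigma_u\sigma_wX_{uw}\ge0.\tag{1}$$
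- $\mathrm{SA}_K$, for $K\ge3$, requires consistent distributions on the labelings of all sets of at most $K$ items, with second moments $X$. Positive semidefiniteness is retained.
- $\mathrm{SoS}_K$, for even $K\ge4$, is the sum-of-squares (Lasserre) relaxation. It requires $X_{uv}=\tilde{\mathbb E}[x_ux_v]$, where $\tilde{\mathbb E}$ is a linear functional on functions of degree at most $K$ on $\{\pm1\}^V$. The functional must satisfy $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le K/2$.

Both $\mathrm{SA}_K$ and $\mathrm{SoS}_K$ are contained in $\mathrm{Tri}=\mathrm{SA}_3$.

### 2.3 Subsampling theorems

Barak et al. (2011) say that *strong subsampling* holds if $D\cdot\mathrm{poly}(1/\varepsilon)$ sampled vertices preserve the value to within $\varepsilon$ on near-regular instances. They proved it for the exact optimum and for the basic relaxation. For stronger semidefinite relaxations of Max-Cut, they showed that population value $1-\gamma$ implies sample value at most $1-\gamma/9+\varepsilon$. Their counterexamples concern linear programs and non-unique constraints, and so leave this case open.

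Recent work has sharpened the picture for the exact optimum. On dense graphs, $O(\varepsilon^{-2})$ vertices suffice (Bei & Wu, 2026; see also Bender & Krauthgamer, 2026), as do $O(\varepsilon^{-4})$ adjacency queries (He, 2026).

For general relaxations, one can combine Grothendieck's inequality with the sampling theorem for cut distance (Borgs et al., 2008). This gives sample size $2^{O(D^2/\varepsilon^2)}$. Exponential size is sometimes needed to approximate a whole graph in cut norm (Conlon & Fox, 2012). That does not imply a lower bound for any particular parameter, as the exact optimum shows.

## 3 The sample complexity of strong relaxations

Throughout, $c$ and $C$ denote positive absolute constants.

### 3.1 Every relaxation can be estimated from a sample of size polynomial in $D$

**Theorem 3.1 (Upper Bound, Appendix B).** *For every relaxation $\mathcal R$, every instance of density at least $1/D$, and every $\varepsilon\in(0,1)$,*

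$$
\mathbb E\big|\widehat{\mathrm{val}}_{\mathcal R}(G,s)-\mathrm{val}_{\mathcal R}(G)\big|\le\varepsilon
\qquad\text{whenever}\qquad s\ge(2D)^{C/\varepsilon^2}.
$$

**Extending a solution beyond the sample.** The proof converts any sample solution into a population solution of nearly the same value. On a regular graph, the rule is roughly as follows. Each vertex draws $t=O(1/\varepsilon^2)$ random neighbors and copies a sampled vertex adjacent to all of them. Copying preserves feasibility, whatever the constraints are. Sharing $t$ neighbors limits the loss to $O(1/\sqrt t)$, and finding such a vertex takes about $D^t$ samples.

Barak et al. (2011) also decode by copying, using a single random neighbor. Our use of common neighborhoods is related to dependent random choice (Fox & Sudakov, 2011).

### 3.2 Triangle inequalities already make the bound tight

**Theorem 3.2 (Matching Lower Bound, Appendix C).** *For each $K\ge3$ there is $\varepsilon_K>0$ with the following property. For all $D\ge3$ and $\varepsilon\le\varepsilon_K$, some simple regular graph $G$ of density at least $1/D$ satisfies*

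$$
\mathbb E\,\widehat{\mathrm{val}}_{\mathrm{SA}_K}(G,s)\ge\mathrm{val}_{\mathrm{Tri}}(G)+\varepsilon
\qquad\text{for all}\qquad 2\le s\le D^{c/(K^4\varepsilon^2)}.
$$

The bias is therefore at least $\varepsilon$ for every $\mathcal R$ with $\mathrm{SA}_K\subseteq\mathcal R\subseteq\mathrm{Tri}$. For fixed $K$, the sample complexity of each such relaxation is $D^{\Theta(1/\varepsilon^2)}$.

**Why local constraints overfit.** A triangle inequality applies to every triple, however unlikely that triple is to be sampled. In our example, the optimal vectors of the basic relaxation violate (1) only on exponentially rare triples. These triples lower the population value, but the sample contains none of them.

### 3.3 Sum of squares does not restore subsampling

Sum of squares imposes global constraints, so missing a few triples is not enough to satisfy it. A different construction gives the following.

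**Theorem 3.3 (Sum-of-Squares Lower Bound, Appendix D).** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every even $K\ge4$, every $D\ge512K$ and every $\varepsilon\le\varepsilon_0$, some simple regular graph $G$ of density at least $1/D$ satisfies*

$$
\mathbb E\,\widehat{\mathrm{val}}_{\mathrm{SoS}_K}(G,s)\ge\mathrm{val}_{\mathrm{Tri}}(G)+\varepsilon
\qquad\text{for all}\qquad
2\le s\le\Big(\frac{D}{256K}\Big)^{c\,(\varepsilon^2\log(1/\varepsilon))^{-1/3}}.
$$

**One vertex can encode a parity constraint.** A vertex whose neighbors' labels sum to $g-\theta$ earns $|g-\theta|$ by choosing the better side. Here $g$ is a sum of Boolean literals and $\theta$ is a threshold. The population contains every threshold for every $g$. Summing over thresholds gives a quadratic bound in $g$, which triangle inequalities certify.

A sample contains at most one threshold for each $g$. For a single threshold, fixing the parity of the literals increases the expected payoff. The resulting random parity equations may be contradictory, but sum of squares cannot refute them.

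## 4 Applications

### 4.1 Strong subsampling fails for Max-Cut

**Corollary 4.1.** *There is an absolute constant $\varepsilon_1>0$ such that, for every even $K$ with $4\le K\le\sqrt D/256$, some simple regular graph with $n/\Delta\le D$ satisfies*

$$\mathbb E\,\widehat{\mathrm{val}}_{\mathcal R}(G,s)\ge\mathrm{val}_{\mathcal R}(G)+\varepsilon_1$$

*for all $2\le s\le D^2$ and all $\mathcal R$ with $\mathrm{SoS}_K\subseteq\mathcal R\subseteq\mathrm{Tri}$.*

*Proof.* Choose $\varepsilon_1\le\varepsilon_0$ so that the exponent in Theorem 3.3 is at least four, and note that $D/(256K)\ge\sqrt D$. ∎

Letting $D\to\infty$ shows that no sample size of the form $f(\varepsilon)\,n/\Delta$ suffices. This answers the question of Barak et al. (2011), even when the degree of the relaxation grows polynomially with the sample size.

### 4.2 Other estimators face the same obstacle

**Corollary 4.2 (Query Lower Bound, Appendix E).** *Take the parameters of Theorem 3.2 or 3.3, and let $\mathcal R$ lie between the two relaxations in that theorem. Let $S$ be the largest sample size it covers, and suppose $S\ge CD^2/\varepsilon^2$. Any algorithm that estimates $\mathrm{val}_{\mathcal R}$ to within $\varepsilon/3$, with probability $2/3$, on all simple graphs of density at least $1/(2D)$ needs at least $\sqrt S/3$ adaptive adjacency queries.*

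For fixed $K$, the condition on $S$ holds once $\varepsilon$ is small. At constant density, estimating Max-Cut thus takes polynomially many queries, while estimating its relaxation with triangle inequalities takes $2^{\Theta(1/\varepsilon^2)}$.

## 5 Discussion

Sample complexity is not monotone in the strength of a relaxation. It is polynomial for the basic semidefinite program and for the exact problem, and exponential for the standard relaxations between them. In particular, a strong relaxation can certify a bound on the full data that it cannot certify on a very large subsample.

**Limitations.** For sum of squares of fixed degree, we place the exponent of $D$ between $\tilde\Omega(\varepsilon^{-2/3})$ and $O(\varepsilon^{-2})$, but do not determine it. Our lower bounds are worst-case statements about the value of a relaxation. They do not conflict with recovery guarantees for subsampled programs in planted models.

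## References

Abdalla, P. and Bandeira, A. Community detection with a subsampled semidefinite program. *Sampling Theory, Signal Processing, and Data Analysis*, 2022.

Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.

Barak, B., Hardt, M., Holenstein, T., and Steurer, D. Subsampling mathematical relaxations and average-case complexity. *SODA*, 2011. arXiv:0911.5526.

Bei, X. and Wu, W. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

Bender, I. and Krauthgamer, R. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

Borgs, C., Chayes, J., Lovász, L., Sós, V., and Vesztergombi, K. Convergent sequences of dense graphs I. *Advances in Mathematics*, 2008.

Conlon, D. and Fox, J. Bounds for graph regularity and removal lemmas. *GAFA*, 2012.

Erdogdu, M., Deshpande, Y., and Montanari, A. Inference in graphical models via semidefinite programming hierarchies. *NeurIPS*, 2017.

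Feige, U. and Schechtman, G. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures & Algorithms*, 2002.

Fox, J. and Sudakov, B. Dependent random choice. *Random Structures & Algorithms*, 2011.

Goemans, M. and Williamson, D. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM*, 1995.

Goldreich, O., Goldwasser, S., and Ron, D. Property testing and its connection to learning and approximation. *JACM*, 1998.

Grigoriev, D. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 2001.

He, S. Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.

Jain, V., Koehler, F., and Mossel, E. The vertex sample complexity of free energy is polynomial. *COLT*, 2018.

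Koltchinskii, V. and Giné, E. Random matrix approximation of spectra of integral operators. *Bernoulli*, 2000.

Mixon, D. and Xie, K. Sketching semidefinite programs for faster clustering. *IEEE Transactions on Information Theory*, 2021.

Schoenebeck, G. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.

Tulsiani, M. CSP gaps and reductions in the Lasserre hierarchy. *STOC*, 2009.

Wainwright, M. and Jordan, M. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 2008.

Xiong, S., Harvey, S., Zavatone-Veth, J., and Williams, A. Centered kernel distance: Dimension-free error bounds for comparing neural representations. arXiv preprint, 2026.

## A Appendix Table of Contents

Appendix B proves the upper bound. Appendix C proves the matching lower bound for local constraints. Appendix D proves the lower bound for sum of squares. These three appendices are independent of one another. Appendix E extends the lower bounds to arbitrary estimators.

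## B Extending a sample solution to the population

### B.1 Sampling both axes of a kernel

We first control the norm of a sampled kernel by treating its rows and columns separately and isolating coinciding indices. For Hilbert–Schmidt calculations of this kind, see Koltchinskii & Giné (2000) and, with two sampled axes, Xiong et al. (2026).

**Lemma B.1.** *Let $e$ be a symmetric kernel with $|e|\le B$, and let $\|e\|$ be its operator norm under the uniform measure on $V$. The matrix $\hat E=(e(u_i,u_j)/s)_{i,j\le s}$ satisfies*

$$\mathbb E\|\hat E\|^2\le\|e\|^2+6B^2/\sqrt s.$$

*Proof.* Let $\Gamma_{ij}=s^{-1}\mathbb E_v[e(u_i,v)e(v,u_j)]$. The quantity $s(\hat E^2-\Gamma)_{ij}$ is the average over $k\in[s]$ of

$$e(u_i,u_k)e(u_k,u_j)-\mathbb E_v[e(u_i,v)e(v,u_j)].$$

The terms with $k\in\{i,j\}$ have magnitude at most $2B^2$. Given $u_i,u_j$, the others are independent and centered, with variance at most $B^4$. The average therefore has $L^2$ norm at most $5B^2/\sqrt s$, so $\mathbb E\|\hat E^2-\Gamma\|_F\le5B^2/\sqrt s$.

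The Gram matrix $\Gamma$ has the same norm as $s^{-1}\sum_i e(u_i,\cdot)\otimes e(u_i,\cdot)$. This is an average of independent operators with Hilbert–Schmidt norm at most $B^2$, whose mean is the square of the operator $e$. Hence $\mathbb E\|\Gamma\|\le\|e\|^2+B^2/\sqrt s$. ∎

### B.2 A smoothing kernel with small trace

Define

$$
h(u)=\frac{1+\mathbb E_v|W(u,v)|}{2},\qquad
\pi(u)=\frac{h(u)}{|V|},\qquad
T(u,v)=\frac{W(u,v)}{2h(u)h(v)}.
$$

Then $\pi$ is a probability measure, $1/2\le h\le D$, and $|T|\le2D$. Kernels now act on $L^2(\pi)$, by $(Tf)(u)=\sum_vT(u,v)f(v)\pi(v)$. Since $T$ is symmetric and $\sum_v|T(u,v)|\pi(v)\le1$, we have $\|T\|\le1$.

**Lemma B.2.** *For every integer $t\ge1$, there is a symmetric nonnegative kernel $L$ with $L1=1$ such that*

$$
\|T-LTL\|\le\frac2{\sqrt t},\qquad
\sum_{u,v}\pi(u)\pi(v)L(u,v)^2\le(4D+1)^t.
$$

*Proof.* Let $q_u$ output $(v,\operatorname{sgn}T(u,v))$ with probability $|T(u,v)|\pi(v)$, and a blank symbol otherwise. Draw $u\sim\pi$, followed by a tuple $\tau\sim Q_u=q_u^{\otimes t}$. Let $Q$ be the marginal law of $\tau$, and set

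$$L(u,v)=\sum_{\tau:\,Q(\tau)>0}\frac{Q_u(\tau)Q_v(\tau)}{Q(\tau)}.$$

This kernel is symmetric and nonnegative, and $L1=1$. Moreover $\langle g,Lg\rangle=\mathbb E\big[\mathbb E[g(u)\mid\tau]^2\big]$. Hence $0\preceq L\preceq I$ and

$$\langle g,(I-L)g\rangle=\mathbb E\operatorname{Var}(g(u)\mid\tau).$$

Given $f$, score a symbol $(v,\sigma)$ by $\sigma f(v)$ and a blank by zero. Conditional on $u$, a score has mean $Tf(u)$. Its unconditional second moment is at most $\|f\|^2$. The average score in $\tau$ thus predicts $Tf(u)$ with mean squared error at most $\|f\|^2/t$. The conditional expectation does at least as well, so

$$\|(I-L)Tf\|^2\le\langle Tf,(I-L)Tf\rangle\le\|f\|^2/t.$$

The first claim follows from $T-LTL=(I-L)T+LT(I-L)$. For the second,

$$
\operatorname{Tr}L^2\le\operatorname{Tr}L
=\sum_\tau\frac{\sum_u\pi(u)Q_u(\tau)^2}{Q(\tau)}
\le\sum_\tau\max_uQ_u(\tau)\le(4D+1)^t,
$$

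because $q_u(v,\sigma)\le2D\pi(v)$. ∎

### B.3 Proof of Theorem 3.1

Put $F=(1-1/s)\widehat{\mathrm{val}}_{\mathcal R}(G,s)$. This changes the estimate by at most $D/s$. For any kernel $k$ with values in $[0,D]$, bounded differences give

$$\mathbb E\Big|s^{-2}\sum_{i,j}k(u_i,u_j)-\mathbb Ek(u,v)\Big|\le2D/\sqrt s.\tag{2}$$

Restricting a population optimum to the sample and applying (2) shows that $\mathbb E(\mathrm{val}_{\mathcal R}(G)-F)_+\le2D/\sqrt s$.

For the other direction, write a sample optimum as $X_{ij}=\langle x_i,x_j\rangle$, with unit vectors $x_i$. Put $a_i=h(u_i)/s$ and $\hat W=s^{-2}\sum_{i,j}|W(u_i,u_j)|$. Then

$$F=\tfrac12\hat W-\sum_{i,j}a_ia_jT(u_i,u_j)X_{ij}.\tag{3}$$

With $L$ from Lemma B.2, define

$$y(u)=\sum_ia_iL(u,u_i)x_i,\qquad Z(u)=\sum_ia_iL(u,u_i).$$

Independently for each $u$, choose $\phi(u)=i$ with probability $a_iL(u,u_i)/Z(u)$, choosing arbitrarily if $Z(u)=0$. Let $\bar y(u)=\mathbb E_\phi x_{\phi(u)}$, so that $y=Z\bar y$ and $\|\bar y(u)\|\le1$. Each matrix $(X_{\phi(u)\phi(v)})$ is feasible, and $W$ vanishes on the diagonal. Averaging over $\phi$ gives

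$$\mathrm{val}_{\mathcal R}(G)\ge\tfrac12-\langle\bar y,T\bar y\rangle.\tag{4}$$

We compare (3) and (4) in two steps. First, $\mathbb EZ(u)=1$, and Lemma B.2 gives

$$\mathbb E\|y-\bar y\|^2\le\mathbb E\|Z-1\|^2\le\frac{D(4D+1)^t}{s}=:\delta^2.$$

Since $\|T\|\le1$, it follows that $\mathbb E|\langle y,Ty\rangle-\langle\bar y,T\bar y\rangle|\le2\delta+\delta^2$.

Second, $\langle y,Ty\rangle=\sum_{i,j}a_ia_j(LTL)(u_i,u_j)X_{ij}$. Set

$$e(u,v)=\sqrt{h(u)h(v)}\,(T-LTL)(u,v).$$

Its norm under the uniform measure equals $\|T-LTL\|\le2/\sqrt t$. Entries of $LTL$ are averages of entries of $T$, so $|e|\le4D^2$. With $\hat E$ as in Lemma B.1,

$$\Big|\sum_{i,j}a_ia_jT(u_i,u_j)X_{ij}-\langle y,Ty\rangle\Big|\le\|\hat E\|\sum_ia_i.$$

Also $\mathbb E(\sum_ia_i)^2\le1+D/s$. Applying Cauchy–Schwarz and Lemma B.1, and using (2) for $\hat W$, we obtain

$$
\mathbb E\big|\widehat{\mathrm{val}}_{\mathcal R}-\mathrm{val}_{\mathcal R}\big|
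\le\frac{4D}{\sqrt s}+2\delta+\delta^2+\sqrt{\Big(\frac4t+\frac{96D^4}{\sqrt s}\Big)\Big(1+\frac Ds\Big)}.
$$

Take $t=\lceil100/\varepsilon^2\rceil$. For $C$ large enough, the right side is at most $\varepsilon$ whenever $s\ge(2D)^{C/\varepsilon^2}$. ∎

## C The lower bound for local constraints

We use a discrete geometric graph in the tradition of Feige & Schechtman (2002). As in Barak et al. (2011), odd cycles bound its population value.

### C.1 The graph and its spectrum

Let $r=\lfloor(72\varepsilon)^{-2}\rfloor$, $\ell=\lfloor\log_3D\rfloor$ and $d=r\ell$. For $e\in\mathbb Z_3^k$, write

$$\varphi_k(e)=\frac1k\sum_{i=1}^k\cos(2\pi e_i/3).$$

Set $\Gamma=\{e\in\mathbb Z_3^r:\varphi_r(e)<0\}$ and $\rho=-\mathbb E_{e\in\Gamma}\varphi_r(e)$. For uniform $e$, each summand has mean zero and variance $1/2$. By the central limit theorem and uniform integrability, $|\Gamma|/3^r\to1/2$ and $\rho\sqrt r\to1/\sqrt\pi$. For small $\varepsilon$ we therefore have $|\Gamma|/3^r\ge1/3$ and $\rho\ge1/(2\sqrt r)$.

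Let $G$ be the Cayley graph on $\mathbb Z_3^d$ with generators $\Gamma^\ell$. It is simple and regular, with density at least $3^{-\ell}\ge1/D$. It can be enlarged by replacing vertices with independent sets of equal size. This preserves the law of the sample and, by closure under copying, every population value.

The random walk generated by $\Gamma$ has one eigenvalue for each character of $\mathbb Z_3^r$. By symmetry, this eigenvalue $\mu_j$ depends only on the character's weight $j$, its number of nonzero coordinates. We have $\mu_1=-\rho$, and Parseval's identity gives

$$\sum_j2^j\binom rj\mu_j^2=3^r/|\Gamma|\le3.$$

For $r\ge4$ and $2\le j\le r$, the multiplicity $2^j\binom rj$ is at least $r^2$. Hence $|\mu_j|\le2/r$ for $j\ge2$, and $\rho^2\le2/r$.

The walk eigenvalues of $G$ are products of $\ell$ such numbers. They equal $1$ at weight zero and $-\rho$ at weight one, and have magnitude at most $2/r$ at all higher weights.

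### C.2 Proof of Theorem 3.2

Let $X\in\mathrm{Tri}$ be the Gram matrix of unit vectors $x_u$. Let $w_j$ be the total squared norm of the weight-$j$ Fourier coefficients of $u\mapsto x_u$, so $\sum_jw_j=1$. Average (1), with all signs positive, over the triples $(u,u+e,u+2e)$ with $u\in\mathbb Z_3^d$ and $e\in\{1,2\}^d$. This gives

$$-\tfrac13\le\mathbb EX_{u,u+e}=\sum_j(-\tfrac12)^jw_j\le-\tfrac12w_1+(1-w_1).$$

Thus $w_1\le8/9$, and the eigenvalue bounds imply

$$\mathrm{val}_{\mathrm{Tri}}(G)\le\frac12+\frac{4\rho}9+\frac1r.\tag{5}$$

On the sample, take $X_{ij}=\varphi_d(u_i-u_j)$, which is positive semidefinite with unit diagonal. Suppose $|X_{ij}|\le K^{-2}$ for all $i\ne j$. For $|I|\le K$, the functions

$$p_I(x)=2^{-|I|}\Big(1+\sum_{i<j\text{ in }I}X_{ij}x_ix_j\Big)$$

are then consistent probability distributions with second moments $X$. Hence $X\in\mathrm{SA}_K$. By Hoeffding's inequality, the supposition fails with probability at most $s^2e^{-8d/(9K^4)}$.

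The mean of $\varphi_d$ over edges is $-\rho$. Since $0\le W\le D$ and the objective is nonnegative,

$$\mathbb E\,\widehat{\mathrm{val}}_{\mathrm{SA}_K}(G,s)\ge\frac12+\frac\rho2-Ds^2e^{-8d/(9K^4)}.\tag{6}$$

Let $s\le e^{d/(9K^4)}$. Because $D\le9^\ell$, the last term is at most $(9e^{-2r/(3K^4)})^\ell$. For $\varepsilon\le\varepsilon_K$, both this term and $1/r$ are at most $\varepsilon/2$. Since $\rho/18\ge2\varepsilon$, subtracting (5) from (6) leaves at least $\varepsilon$. Finally, $e^{d/(9K^4)}\ge D^{c/(K^4\varepsilon^2)}$. ∎

## D The lower bound for sum of squares

For even $m$, let $N=N(m)$ be the least odd integer that is at least $\sqrt{8m\ln m}$. Choose the largest even $m$ with $64mN\le1/\varepsilon$. Then $m=\Theta((\varepsilon^2\log(1/\varepsilon))^{-1/3})$. Taking $\varepsilon_0$ small ensures

$$m\ge8,\qquad N\le m,\qquad 2^{1-m/4}\le\frac1{128mN}.\tag{7}$$

Set $b=\lfloor D/3\rfloor$, so $b\ge D/4\ge128K$. The *thresholds* are the even integers $\theta_a=2a-N-1$, for $a\in[N]$.

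### D.1 Two facts about thresholds

**Lemma D.1.** *Let $v_0,\dots,v_N$ be vectors of norm at most one whose inner products satisfy (1). For every vector $g$,*

$$\sum_{a=1}^N\langle v_a,g-\theta_av_0\rangle\le\frac{N^2+\|g\|^2}2.$$

*Proof.* Sum the inequalities

$$1-\langle v_a,v_0\rangle+\langle v_{a'},v_0\rangle-\langle v_a,v_{a'}\rangle\ge0$$

over $1\le a<a'\le N$. The coefficient of $\langle v_a,v_0\rangle$ is $(a-1)-(N-a)=\theta_a$. With $h=\sum_{a\ge1}v_a$, we have $\sum_{a<a'}\langle v_a,v_{a'}\rangle\ge(\|h\|^2-N)/2$. Hence

$$-\sum_a\theta_a\langle v_a,v_0\rangle\le\frac{N^2-\|h\|^2}2.$$

Now add $\langle h,g\rangle\le(\|h\|^2+\|g\|^2)/2$. ∎

A sum of $m$ independent signs has second moment $m$. The next lemma shows that the corresponding bound is exceeded if each threshold may choose the parity of the signs. For even $\theta$, define $\chi_\theta=(-1)^{(m-2-\theta)/2}$, and note that $\chi_{-\theta}=\chi_\theta$.

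**Lemma D.2.** *Let $g=\xi_1+\dots+\xi_m$ be a sum of independent uniform signs. Then*

$$\sum_{a=1}^N\mathbb E\Big[|g-\theta_a|\ \Big|\ \prod_i\xi_i=\chi_{\theta_a}\Big]\ge\frac{N^2+m}2+\frac14.$$

*Proof.* Let $g'=\xi_3+\dots+\xi_m$. For even $k$, we have $(|k+2|+|k-2|-2|k|)/4=\mathbf 1\{k=0\}$. Averaging first over $\xi_1,\xi_2$ therefore gives

$$\mathbb E\Big[|g-\theta|\prod_i\xi_i\Big]=\chi_\theta\Pr(g'=\theta).$$

Conditioning on the parity multiplies the density by $1+\chi_\theta\prod_i\xi_i$. The left side of the lemma thus equals $\mathbb E\sum_a|g-\theta_a|+\Pr(|g'|<N)$. Since $g$ is even,

$$
\sum_a|g-\theta_a|=
\begin{cases}(N^2+g^2-1)/2,&|g|<N,\\[2pt]
\big(N^2+g^2-(|g|-N)^2\big)/2,&|g|>N.\end{cases}
$$

By Hoeffding's inequality, $\Pr(|g|>N)$ and $\Pr(|g'|>N)$ are at most $2m^{-4}$. The left side is therefore at least

$$\frac{N^2+m}2+\frac12-\frac{m^2+2}{m^4},$$

which proves the claim. ∎

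### D.2 A weighted instance and its population value

Introduce Boolean variables $z_{i,k}$, with $i\in[m]$ and $k\in[b]$. Block $i$ consists of the $2b$ literals $\pm z_{i,k}$. There are also two constant literals, $+1$ and $-1$. A *clause* is a tuple $w=(\lambda_1,\dots,\lambda_m,\theta)$ with one literal from each block and one threshold.

Define a joint law $\beta$ on clauses and literals. Draw $w$ uniformly. Then choose each $\lambda_i$ with probability $1/(2m)$, and choose the constant literal $\pm1$ with probability $(1\mp\theta/m)/4$. The literal marginal $\nu$ gives mass $1/4$ to each constant and $1/(4mb)$ to every other literal.

Let $\Omega$ be the set of clauses and literals, and let $\pi$ be the equal mixture of the uniform clause law and $\nu$. Define a symmetric kernel $M$ by

$$M(w,\lambda)=\frac{\beta(\lambda\mid w)}{\nu(\lambda)},\qquad M=1\text{ between two clauses or two literals}.$$

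Then $0\le M\le2b$, and $\sum_v\pi(v)M(u,v)=1$ for every $u$.

**Lemma D.3.** *If vectors $(y_u)_{u\in\Omega}$ have norm at most one and their inner products satisfy (1), then*

$$\sum_{u,v}\pi(u)\pi(v)M(u,v)\frac{1-\langle y_u,y_v\rangle}2\le\Phi:=\frac12+\frac{N^2+m}{16mN}.$$

*Proof.* Let $y_C$ be the mean clause vector and $y_L$ the $\nu$-mean literal vector. The left side equals

$$\frac12-\frac18\|y_C+y_L\|^2-\frac14\mathbb E_\beta\langle y_w,y_\lambda-y_L\rangle.\tag{8}$$

Let $\bar y_i$ be the mean over block $i$. Put $g=\sum_i(y_{\lambda_i}-\bar y_i)$ and $o=(y_{+1}-y_{-1})/2$. Then

$$\mathbb E_\beta[y_\lambda-y_L\mid w]=\frac{g-\theta o}{2m}.$$

Fix $\lambda_1,\dots,\lambda_m$, and apply Lemma D.1 with $v_a=-y_{(\lambda_1,\dots,\lambda_m,\theta_a)}$. Do this once with $v_0=y_{+1}$ and once with $v_0=-y_{-1}$, and average the results. This is valid because (1) is invariant under sign changes. It bounds (8) by

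$$\frac12+\frac{N^2+\mathbb E\|g\|^2}{16mN}.$$

The summands of $g$ are independent and centered, so $\mathbb E\|g\|^2\le m$. ∎

### D.3 Passing to a simple regular graph

Let $\Omega'$ be a finite multiset containing each $u\in\Omega$ in proportion to the rational number $\pi(u)$. Write $M(u,v)=2b\,k(u,v)/H$, with a common denominator $H$ and integers $0\le k(u,v)\le H$.

Take a large prime $q\equiv1\pmod{2H}$. The $H$-th powers in $\mathbb F_q^\times$ have $H$ cosets, each closed under negation. By the standard Gauss sum bound, every nontrivial additive character sums to at most $\sqrt q$ in magnitude over each coset.

Define $G$ on $\Omega'\times\mathbb F_q$ by joining $(u,\alpha)$ to $(v,\alpha')$ when $\alpha-\alpha'$ lies in one of the first $k(u,v)$ cosets. This graph is simple and regular, with density $p=(1-1/q)/(2b)\ge1/D$. Call the element of $\Omega$ underlying a vertex its *type*. Independent uniform vertices of types $u,v$ are adjacent with probability $pM(u,v)$.

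The adjacency matrix differs from the matrix of these probabilities by at most $|\Omega'|H\sqrt q$ in operator norm. This is a vanishing fraction of the degree as $q\to\infty$. Given a solution in $\mathrm{Tri}$, let $y_u$ be the mean of its vectors of type $u$. These means have norm at most one, and they satisfy (1) by averaging over independent representatives. Lemma D.3 therefore gives, for large $q$,

$$\mathrm{val}_{\mathrm{Tri}}(G)\le\Phi+\frac1{128mN}.\tag{9}$$

### D.4 A sum-of-squares solution on the sample

The sampled types $\omega_1,\dots,\omega_s$ are independent with law $\pi$. If $\omega_j$ is a clause, let $B_j$ be its set of $m$ variables. For a set $J$ of clause positions, let $B_J$ be the symmetric difference of the $B_j$, $j\in J$. Call the sample *good* if

$$|B_J|>m|J|/2\qquad\text{whenever }1\le|J|\le4K.\tag{10}$$

**Lemma D.4.** *If $s\le(b/(64K))^{m/8}$, the sample is good with probability at least $1-2^{1-m/4}$.*

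*Proof.* Fix $J$ of size $j$, with $2\le j\le4K$, and condition on its positions being clauses. Expose their $mj$ variables in order. Each repeats an earlier variable with conditional probability at most $4K/b$.

If there are $R$ repeats, then $|B_J|\ge mj-2R$. Failure of (10) thus requires $R\ge mj/4$, which has probability at most

$$2^{mj}(4K/b)^{mj/4}=(64K/b)^{mj/4}.$$

There are at most $s^j$ choices of $J$, and singletons never fail. The total failure probability is at most $\sum_{j\ge2}2^{-mj/8}\le2^{1-m/4}$. ∎

Associate with each sampled clause the equation $\prod_i\lambda_i(z)=\chi_\theta$. Write it as $z^{B_j}=\gamma_j$, where $z^I$ is the product of the variables in $I$. On a good sample we apply the construction of Grigoriev (2001) and Schoenebeck (2008), whose short proof we include.

For $|I|\le Km$, define

$$
\tilde{\mathbb E}z^I=
\begin{cases}\prod_{j\in J}\gamma_j,&I=B_J\text{ for some }|J|\le2K,\\ 0,&\text{otherwise.}\end{cases}
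$$

The set $J$ is unique, by (10) applied to the symmetric difference of two candidates. In particular, $\tilde{\mathbb E}1=1$.

To check positivity, consider the matrix $P_{I,I'}=\tilde{\mathbb E}z^{I\triangle I'}$, indexed by sets of size at most $Km/2$. Suppose $I\triangle I'=B_J$ and $I'\triangle I''=B_{J'}$, with $|J|,|J'|\le2K$. Then $I\triangle I''=B_{J\triangle J'}$ has size at most $Km$, so (10) forces $|J\triangle J'|<2K$. Hence $P_{I,I''}=P_{I,I'}P_{I',I''}$.

It follows that having a nonzero entry is an equivalence relation. On a class with representative $I_0$, we have $P_{I,I'}=P_{I,I_0}P_{I',I_0}$. Thus $P\succeq0$.

By (10), $\tilde{\mathbb E}z^I=0$ for every nonempty proper subset $I$ of $B_j$. On functions of the variables in $B_j$, the functional is therefore the uniform distribution conditioned on the equation of clause $j$.

We now substitute local functions for the vertex labels, as in Tulsiani (2009). A sampled literal receives its value $\lambda(z)$. A sampled clause receives

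$$x_w(z)=-\operatorname{sgn}\Big(\sum_i\lambda_i(z)-\theta\Big),$$

with value $\lambda_1(z)$ in case of a tie. Each label $x_j(z)$ is $\pm1$-valued and has degree at most $m$. Composing with $\tilde{\mathbb E}$ gives a degree-$K$ functional on the labels that is nonnegative on squares. Hence $X_{jk}=\tilde{\mathbb E}[x_j(z)x_k(z)]$ lies in $\mathrm{SoS}_K$.

### D.5 Proof of Theorem 3.3

Let $2\le s\le(b/(64K))^{m/8}$. The matrix $X$ depends only on the types. Conditioning on them and using exchangeability gives

$$\mathbb E\,\widehat{\mathrm{val}}_{\mathrm{SoS}_K}(G,s)\ge\mathbb E\Big[M(\omega_1,\omega_2)\frac{1-X_{12}}2\,\mathbf 1_{\rm good}\Big].\tag{11}$$

Goodness depends only on which positions are clauses and on those clauses. Since $M(w,\lambda)$ averages to one over $\lambda\sim\nu$, we have

$$\mathbb E[M(\omega_1,\omega_2)\mathbf 1_{\rm bad}]=\Pr(\text{bad}).\tag{12}$$

**Two clauses or two literals.** Negate $\omega_1$. For a clause, this means negating all its literals and its threshold. The operation preserves the law of the sample and the sets $B_j$. It also preserves the equations, since $m$ is even and $\chi_{-\theta}=\chi_\theta$. It negates $x_1(z)$, and hence $X_{12}$. As $M=1$ on these pairs, their contribution to $\mathbb E[MX_{12}\mathbf 1_{\rm good}]$ is zero.

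**A clause and a literal.** This case has probability $1/2$, and weighting by $M$ turns the law of the pair into $\beta$. On a good sample, if $M(w,\lambda)>0$, then

$$X_{12}=\kappa(w,\lambda):=\mathbb E_z\Big[x_w(z)\lambda(z)\ \Big|\ \prod_i\lambda_i(z)=\chi_\theta\Big].$$

Given $w$, the $\beta$-average of $\lambda(z)$ is $(\sum_i\lambda_i(z)-\theta)/(2m)$. Lemma D.2 therefore gives

$$-\mathbb E_\beta\kappa\ge\frac1{2mN}\Big(\frac{N^2+m}2+\frac14\Big).$$

Substituting both cases into (11), and using (12) with $|\kappa|\le1$, yields

$$
\mathbb E\,\widehat{\mathrm{val}}_{\mathrm{SoS}_K}(G,s)
\ge\frac12-\frac14\mathbb E_\beta\kappa-\Pr(\text{bad})
\ge\Phi+\frac1{32mN}-2^{1-m/4}.
$$

By (7) and (9), this exceeds $\mathrm{val}_{\mathrm{Tri}}(G)$ by at least $1/(64mN)\ge\varepsilon$. Since $b/(64K)\ge D/(256K)$, the stated range of $s$ follows. ∎

## E The lower bound for arbitrary estimators

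We prove Corollary 4.2. Let $G$ be the graph supplied by the relevant theorem, and let $G_S$ be the graph observed on $S$ sampled vertices.

Changing one sampled vertex changes $\widehat{\mathrm{val}}_{\mathcal R}(G,S)$ by at most $2D/S$. The same holds for the ratio of the edge count of $G_S$ to its expectation. Both quantities thus have standard deviation at most $D/\sqrt S$, and their quotient is $\mathrm{val}_{\mathcal R}(G_S)$. By Chebyshev's inequality and $S\ge CD^2/\varepsilon^2$, with probability at least $0.99$ the graph $G_S$ has density at least $2/(3D)$ and

$$\mathrm{val}_{\mathcal R}(G_S)\ge\mathrm{val}_{\mathcal R}(G)+0.9\,\varepsilon.$$

Consider two random inputs on $n$ vertices. The first is a sample of size $n$ from $G$. The second is obtained by drawing $G_S$ and then sampling $n$ vertices from it with replacement.

As $n\to\infty$, the density of each input converges in probability to that of the graph it was drawn from. By Theorem 3.1, so does its value. An estimator with the stated guarantee therefore distinguishes the two inputs with advantage at least $1/3-0.01-o(1)$.

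An algorithm making $Q$ queries touches at most $2Q$ vertices. Generate each vertex only when it is first touched. In the second input it receives a uniform index in $[S]$, and an index not seen before corresponds to a fresh uniform vertex of $G$. The two transcripts can thus be coupled to agree until an index repeats, which happens with probability at most $2Q^2/S$. Hence $2Q^2/S\ge0.32$, and $Q\ge\sqrt S/3$. ∎
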